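\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pb}{\mathcal{P}_{\mathrm{bd}}}
\newcommand{\Pe}{\mathcal{P}_{\mathrm{exp}}}
\newcommand{\Db}{\Delta_{\mathrm{bd}}}
\newcommand{\De}{\Delta_{\mathrm{exp}}}
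\newcommand{\ii}{\mathrm{i}}
\newcommand{\later}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\medskip}

\title{\textbf{Testability and Near-Parametric Testing of Latent Conditional Independence under Gaussian Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning on a noisy measurement does not block the paths through the variable that was measured, and deconvolution of Gaussian noise usually converges at a logarithmic rate. We determine which latent conditional independences can nevertheless be tested in additive Gaussian noise models whose mechanisms are bounded and otherwise arbitrary. A valid and consistent test exists if and only if the d-separation survives when the children of each conditioned vertex are given a hidden common cause. For every testable query in which no conditioned vertex is an ancestor of another, we give an omnibus test with finite-sample level and separation rate $n^{-1/2+o(1)}$, at every signal-to-noise ratio. When the error variances are unknown, the same rate is attained against direct effects that are uniformly of one sign, so no leakage floor remains for them. This yields exact recovery of lagged nonlinear networks from noisy panel data, including edges of size $n^{-1/2+\theta}$. If the mechanisms are only required to have exponential tails, the optimal exponent becomes $\lambda/2$, where $\lambda$ is the reliability ratio. For a mismeasured common cause, in contrast, conditional covariance of order $1/\log n$ is undetectable even with Lipschitz mechanisms and known error variance.
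\end{abstract}

\section{Introduction}

Constraint-based causal discovery infers a graph from conditional independences \cite{sgs}, and these concern variables that are seldom recorded exactly. Let $\G$ be a directed acyclic graph (DAG) on $[p]$. We study the additive noise model \cite{peters} observed with classical error,
\begin{equation}\label{eq:model}
V_m^*=f_m\bigl(V^*_{\mathrm{pa}(m)}\bigr)+U_m,\qquad V_m=V_m^*+\epsilon_m,\qquad m\in[p].
\end{equation}
The innovations $U_m\sim N(0,\tau_m^2)$ and errors $\epsilon_m\sim N(0,\sigma_m^2)$ are mutually independent. A query $(i,j,S)$ asks whether $V_i^*\indep V_j^*\mid V_S^*$. It must be answered from $n$ independent copies of $(X,Y,Z)=(V_i,V_j,V_S)$.

Sajadi \cite{sajadi} treats nonempty $S$ by sensitivity analysis. A bound on the signal-to-noise ratio (SNR), together with regularity of the latent regressions, limits the residual covariance that measurement error can create. The test rejects when this envelope is exceeded. It is not omnibus, and dependence inside the envelope remains invisible however large the sample is. That paper sets deconvolution aside because of its logarithmic rates, while noting that those rates concern density estimation and are not lower bounds for testing. Three questions remain. Which latent conditional independences can be tested without an envelope? How fast? Must the noise level be known?

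We obtain four main results. First, Theorem~\ref{thm:criterion} gives a necessary and sufficient graphical criterion for testability, for every DAG and every query, when the $f_m$ are arbitrary bounded Borel functions. In short, a mismeasured vertex can block a chain but cannot block a fork. Second, Theorem~\ref{thm:rate} shows that a testable query whose conditioning set contains no ancestor--descendant pair can be tested at the rate $n^{-1/2+o(1)}$. The exponent is optimal and does not depend on the SNR or on $|S|$. Third, Theorem~\ref{thm:unknown} keeps this rate against one-signed direct effects when all variances are unknown. It holds around every null law of the model, with no genericity condition. Fourth, Theorem~\ref{thm:tails} identifies the optimal exponent for unbounded mechanisms as half the reliability ratio.

The rates have a simple source. Conditional independence says that two products of latent densities agree. Without smoothness, most of these densities cannot be recovered at any rate. For the queries above, however, each product contains, in each conditioning coordinate, one factor that has been smoothed by a Gaussian innovation. This suffices to make weighted integrals of the products almost Lipschitz functions of the observed law.

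Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} states the testing results, Section~\ref{sec:learning} applies them to structure learning, and Section~\ref{sec:scope} records their limits. Proofs are in Appendix~\ref{app:proofs}.

\section{Related Work and Methodological Positioning}\label{sec:related}

\paragraph{Causal Error Models and Identification.}
Graph recovery under measurement error has been studied for linear models \cite{zhang,dai} and for Gaussian latent variables with a specified measurement model \cite{saeed}. Schennach and Hu \cite{schennach} showed that nonlinearity can identify an errors-in-variables regression without side information; see \cite{pollanen} for an application to treatment effects. Gassiat, Le Corff and Leh\'ericy \cite{gassiat} identify dependent signals with lighter than Gaussian tails under unknown noise, with logarithmic estimation rates. Theorem~\ref{thm:unknown} shares the idea that nonlinearity can replace calibration. It adds a near-parametric rate with an arbitrary measurable outcome mechanism.

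\paragraph{Fast Rates in Deconvolution.}
Gaussian deconvolution is logarithmic over classes of finite smoothness \cite{fan}, but polynomial rates are known for supersmooth densities and their quadratic functionals \cite{pensky,butucea}. Root-$n$ inference is possible in several parametric errors-in-variables models, through sufficient statistics \cite{stefanski} or through weights that make the regression function smooth \cite{taupin}. Hermite moments are a standard tool for compactly supported Gaussian mixtures \cite{wu}. We borrow these ideas, along with the density weighting used in error-free significance tests \cite{delgado}. Here the joint latent density need not even be continuous in the conditioning variables.

\paragraph{Hardness of Conditional Independence Testing.}
Shah and Peters \cite{shah} proved that no test of unrestricted conditional independence has nontrivial power. Neykov, Balakrishnan and Wasserman \cite{neykov} give minimax rates under smoothness, and Boeken et al.\ \cite{boeken} relate testability to weak closedness of the null. Our impossibility arguments use the device of \cite{shah} of hiding a variable in the low-order digits of another. Theorem~\ref{thm:criterion} determines exactly where in a DAG that device still works when every vertex has a Gaussian innovation.

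\section{A Framework for Latent Conditional Independence Testing}\label{sec:framework}

\subsection{Observational Data Model and the Test}

Fix positive constants $M,\tau_0,v_0$. All models below satisfy
\begin{equation}\label{eq:range}
\tau_m^2\ge\tau_0^2,\qquad v_m:=\tau_m^2+\sigma_m^2\le v_0 .
\end{equation}
The ratio $\tau_0^2/v_0$ may be arbitrarily small. Write $Z^*=V_S^*$ and $q=|S|\ge1$. Gaussian characteristic functions do not vanish, so the errors in $X$ and $Y$ neither create nor remove dependence given $Z^*$. The latent null is therefore equivalent to
\[
H_0:\quad X\indep Y\mid Z^* .
\]

The letter $P$ denotes a joint law of latent and observed variables. Let $d(P,P')$ be the supremum, over products of intervals $R\subseteq\R^{q+2}$, of the absolute difference between the two probabilities that $(X,Y,Z)\in R$. Thus $d$ depends only on the observed laws. Let $\widehat P_n$ be the empirical law. Given a null class $\N$, the \emph{distance test} rejects when
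\[
d(\widehat P_n,\N)>r_n(\alpha),\qquad
r_n(\alpha)=\Bigl(\frac{32}{n}\log\frac{8(n+1)^{2q+4}}{\alpha}\Bigr)^{1/2}.
\]
The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} gives $d(\widehat P_n,P)\le r_n(\alpha)$ with probability at least $1-\alpha$, for every $P$. Hence the test has level $\alpha$ over $\N$ for every $n$, and
\begin{equation}\label{eq:power}
\text{its power at $P$ is at least $1-1/n$ whenever } d(P,\N)>r_n(\alpha)+r_n(1/n).
\end{equation}
The last threshold is $O(\sqrt{\log n/n})$. The problem is thus to bound $d(P,\N)$ from below in terms of \emph{latent} dependence.

\subsection{Which Queries Are Testable}

Fix known error variances $\sigma_m^2>0$ compatible with \eqref{eq:range}. Let $\M(\G)$ consist of all models \eqref{eq:model} with Borel mechanisms $|f_m|\le M$. Call a query \emph{testable} if some sequence of tests has level $\alpha\in(0,1)$ over $\M(\G)$ and has power tending to one at every law of $(V_i^*,V_j^*,V_S^*)$ that violates the conditional independence.

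\begin{definition}[Robust Separation]
Form $\G^+$ from $\G$ by adding, for each $k\in S$, a new source $k^+$ with an arrow to every child of $k$. The set $S$ \emph{robustly separates} $i$ and $j$ if it d-separates them in $\G^+$.
\end{definition}

\begin{theorem}[Graphical Criterion for Testability]\label{thm:criterion}
A query $(i,j,S)$ is testable if and only if $S$ robustly separates $i$ and $j$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item Under robust separation, the distance test with $\N=\M(\G)$ is consistent against every alternative.
\item Otherwise there is a fixed alternative at which, for every $n$, every test of level $\alpha$ over $\M(\G)$ has power at most $\alpha$.
\end{enumerate}
\end{theorem}
\later{app:criterion}

The chain $i\to k\to j$ and the fork $i\leftarrow k\to j$ imply the same conditional independence, but only the chain is testable. A Lipschitz certificate does not bring the fork to a polynomial rate.

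\begin{proposition}[Logarithmic Barrier for a Common Cause]\label{prop:fork}
Let $\G$ be the fork, let $S=\{k\}$, fix the variances, and put $s^2=\tau_k^2\sigma_k^2/v_k$. For every $L>0$ there are alternatives $P_n$ with
\[
\Cov(V_i^*,V_j^*\mid Z^*)=\frac{L^2s^2}{8\log n}
\]
at which every test of level $\alpha$ over the models in $\M(\G)$ with $L$-Lipschitz mechanisms has power at most $\alpha+o(1)$.
\end{proposition}
\later{app:criterion}

\subsection{An Omnibus Test at the Near-Parametric Rate}

The rate results need only the following part of model \eqref{eq:model}. In particular, $X$ and $Y$ may be discrete, may carry arbitrary errors, and may depend on hidden variables.

\begin{assumption}[Gaussian Innovations]\label{ass:innov}
The variables $X,Y$ are real, $Z^*=A+U$ and $Z=Z^*+\epsilon$. The vectors $U$ and $\epsilon$ are centered Gaussian with independent coordinates, whose variances $\tau_k^2$ and $\sigma_k^2$ obey \eqref{eq:range}. The error $\epsilon$ is independent of $(X,Y,A,U)$. For a specified partition $[q]=I\cup J$,
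\[
U_I\indep(X,A,U_J),\qquad U_J\indep(Y,A,U_I).
\]
\end{assumption}

Let $\Pb$ be the class of such laws with $|A_k|\le M$ for all $k$. Let $\Pe$ be the class with $\E e^{|A_k|/M}\le2$ for all $k$. The case $J=\emptyset$ describes mediation: $X$ precedes the innovations, and $Y$ is unrestricted.

Call $S$ an \emph{antichain} if none of its members is a proper ancestor of another. Single vertices are antichains, as are subsets of one time slice in a dynamic network without instantaneous effects.

\begin{proposition}[Antichain Queries]\label{prop:antichain}
Let $S$ be an antichain that d-separates $i$ and $j$ in $\G$. It separates them robustly if and only if none of its members is an ancestor of both. In that case, for one partition, every model in $\M(\G)$ gives a null law in $\Pb$.
\end{proposition}
\later{app:criterion}

Below, $a=a(X)$ and $b=b(Y)$ range over indicators of intervals, including the constant $1$. Put $c_{ab}(z)=\Cov(a,b\mid Z^*=z)$. Let $p^*$ and $\phi_\tau$ be the densities of $Z^*$ and $U$. We measure dependence by positively weighted averages of the latent conditional covariance:
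\[
\Db(P)=\sup_{a,b}\ \sup_{t\in[-1,1]^q}
\Bigl|\E\Bigl[c_{ab}(Z^*)\,\frac{p^*(Z^*)}{\phi_\tau(Z^*)}\,
e^{t\cdot Z^*-\frac12\sum_k\tau_k^2t_k^2}\Bigr]\Bigr| .
\]
On $\Pb$ the ratio $p^*/\phi_\tau$ grows at most exponentially. The expectation is therefore entire in $t$, and $\Db$ is uniformly bounded. By uniqueness of Laplace transforms, $\Db(P)=0$ if and only if $H_0$ holds.

\begin{theorem}[Near-Parametric Separation Rate]\label{thm:rate}
Let $\N_\sigma$ be the null laws in $\Pb$ with given error variances $\sigma^2$. For every $\theta\in(0,1/2)$ there is $C=C(\theta,q,M,\tau_0,v_0)$ such that every $P\in\Pb$ with these error variances satisfies
\[
\Db(P)\le C\,d(P,\N_\sigma)^{1-\theta}.
\]
Consequently, the distance test for $\N_\sigma$ has level $\alpha$ for every $n$, and its power tends to one uniformly over all such $P$ with $\Db(P)\ge n^{-1/2+\theta}$.
\end{theorem}
\later{app:rate}

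The test does not depend on $\theta$ and needs no knowledge of $\tau$ beyond \eqref{eq:range}. The exponent $1/2$ cannot be improved. Indeed, take two fair binary variables independent of $(Z^*,Z)$: a correlation of $o(n^{-1/2})$ between them is undetectable.

\subsection{Unknown Error Variances}

Let $J=\emptyset$, and let $\N_{\mathrm{all}}$ consist of \emph{all} null laws in $\Pb$, whatever their variances. A test for this class must allow for every amount of leakage compatible with \eqref{eq:range}.

Fix an interval $B$ and two intervals $E_0,E_1$ that $X$ visits with positive probability. Define
\[
r_l(z)=P(Y\in B\mid X\in E_l,\ Z^*=z),\qquad l=0,1 .
\]
Under $H_0$ we have $r_0=r_1$. These intervals only describe the alternative; the test does not use them.

\begin{theorem}[No Leakage Floor]\label{thm:unknown}
The distance test for $\N_{\mathrm{all}}$ has level $\alpha$ for every $n$ and has the following power.
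\begin{enumerate}[label=(\roman*)]
\item \textbf{Fixed Alternatives:} If $P\in\Pb$ and $\inf_z\{r_1(z)-r_0(z)\}>0$, then $d(P,\N_{\mathrm{all}})>0$, and the test is consistent at $P$.
\item \textbf{Local Alternatives:} Let the laws $P_\beta\in\Pb$ share the distribution of $(X,A,U,\epsilon)$. Suppose that, uniformly in $z$ as $\beta\downarrow0$,
\[
r_l^\beta(z)=g(z)+\beta h_l(z)+o(\beta),\qquad l=0,1,
\]
where $g,h_0,h_1$ are bounded Borel functions with $\inf(h_1-h_0)>0$. Then for every $\theta>0$ there is $c>0$ such that $d(P_\beta,\N_{\mathrm{all}})\ge c\beta^{1+\theta}$ for small $\beta$. In particular, the power at $P_{\beta_n}$ tends to one whenever $\beta_n\to0$ and $\beta_n\ge n^{-1/2+\theta}$.
\end{enumerate}
\end{theorem}
\later{app:unknown}

Thus a constant direct effect of size $n^{-1/2+\theta}$ is distinguished from measurement error, even though the conditional association that the error creates may be of order one. The linear Gaussian example of non-identification in \cite{sajadi} lies outside $\Pb$.

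\begin{remark}
Pointwise positivity of $r_1-r_0$ would not suffice. Take $q=1$, $X\in\{0,1\}$, $A=MX$, and a null law in which $P(Y=1\mid Z^*)$ is strictly increasing. Split $\epsilon$ into two independent Gaussian parts and declare $Z^*$ plus the first part to be the latent variable. The observed law is unchanged. Given the new latent variable and $X$, the old one is normal with fixed variance and a mean that increases with $X$. So $r_1>r_0$ everywhere in the new model.
\end{remark}

\subsection{Unbounded Mechanisms and the Reliability Ratio}

The class $\Pe$ accommodates linear mechanisms. Here the weight $p^*/\phi_\tau$ need not be integrable, so we use
\[
\De(P)=\sup_{a,b}\ \sup_{t\in[-1,1]^q}\bigl|\E[c_{ab}(Z^*)\,p^*(Z^*)\,e^{\ii t\cdot Z^*}]\bigr| .
\]
The expectation is analytic near $\R^q$, so again $\De(P)=0$ exactly under $H_0$.

\begin{theorem}[Sharp Reliability Exponent]\label{thm:tails}
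Fix the error variances and $\lambda\in(0,1)$. Restrict $\Pe$ to laws with these error variances and with $\tau_k^2/v_k\ge\lambda$ for all $k$. Let $\N$ be the null laws in this class, and let $\theta\in(0,\lambda/2)$.
\begin{enumerate}[label=(\roman*)]
\item Throughout the class, $\De(P)\le C\,d(P,\N)^{\lambda-\theta}$. The power of the distance test tends to one uniformly over $\De(P)\ge n^{-\lambda/2+\theta}$.
\item Let $q=1$ and $J=\emptyset$, and fix admissible variances with $\tau^2/v=\lambda$. If $M$ is large enough, there are laws $P_n$ in the class, with $\De(P_n)\ge n^{-\lambda/2-\theta}$ for large $n$, at which every level-$\alpha$ test has power at most $\alpha+o(1)$. Under $P_n$, $X$ and $Y$ are binary and the direct effect is constant.
\end{enumerate}
\end{theorem}
\later{app:tails}

\section{Structure Learning for Lagged Networks}\label{sec:learning}

Measurement error is known to create spurious feedback between time series \cite{newbold}. Consider two waves of $p\ge2$ variables, recorded on $n$ independent units. The first wave is $V^*=A+U$, where $A\in[-M,M]^p$ has an arbitrary law and summarizes the past. The second wave is
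\[
Y_j^*=\sum_{i=1}^p\psi_{ji}(V_i^*)+U_j',\qquad j\in[p].
\]
Both waves are measured with error. All innovations and errors are Gaussian, independent of each other and of $A$, with unknown variances obeying \eqref{eq:range}. Each $\psi_{ji}$ is either zero or a bounded Borel function with different limits at $\pm\infty$, such as a sigmoid or a threshold.

For each pair $(i,j)$, apply the test of Theorem~\ref{thm:unknown} at level $\alpha/p^2$ to $(X,Y,Z)=(V_i,Y_j,V_{-i})$. Draw the edge $i\to j$ when it rejects.

\begin{corollary}[Recovery with Unknown Variances]\label{cor:panel}
For every $n$, the probability of drawing any false edge is at most $\alpha$. For fixed $p$, the probability of drawing every true edge tends to one. Both statements remain true if a fixed subset of the $\psi_{ji}$ is multiplied by $\beta_n$, where $\beta_n\to0$ and $\beta_n\ge n^{-1/2+\theta}$ for some $\theta>0$. With $\alpha=1/n$, the graph is recovered exactly with probability tending to one.
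\end{corollary}
\later{app:panel}

\section{Conclusion, Scope, and Limitations}\label{sec:scope}

The cost of measurement error depends on where the conditioned variable lies in the graph. For a common cause, logarithmic rates are a true barrier to testing. For mediators with bounded mechanisms and Gaussian innovations, the cost is only a factor $n^{o(1)}$.

\paragraph{What Remains Open.}
The criterion for testability covers every conditioning set, but the rates cover antichains. For other robustly separated queries we prove consistency without a rate. With unknown variances, our power guarantee concerns uniformly one-signed effects, and its constant depends on the underlying law.

\paragraph{Assumptions and Computation.}
The proofs use Gaussian innovations in the conditioning variables. This is the only source of smoothness, and it is a substantive assumption. The constants depend on $q$ and on the SNR, even where the exponent does not. The distance test minimizes over a nonparametric class, and we make no claim about its computational cost.

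\appendix
\section{Proofs of Main Theoretical Results}\label{app:proofs}

Constants $c,C>0$ may change from line to line. Products of vectors such as $\tau^2t$ or $\zeta A$ are taken coordinatewise.

\subsection{Proofs of Theorem~\ref{thm:criterion} and Propositions~\ref{prop:fork} and~\ref{prop:antichain}}\label{app:criterion}

For binary $a,b$ and a random vector $W$, put $\Gamma(a,b,W)=\E|\Cov(a,b\mid W)|$. In terms of the four joint densities of $(a,b,W)$,
\[
\Gamma=\int\frac{|p_{11}p_{00}-p_{10}p_{01}|}{p_{00}+p_{01}+p_{10}+p_{11}} .
\]
The integrand is $2$-Lipschitz in each argument. So $\Gamma$ is $4$-Lipschitz in the total variation distance between laws of $(a,b,W)$.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(i)]
Take a model in $\M(\G)$, and let $W=Z^*+\xi$ with independent $\xi\sim N(0,rI_q)$. For $k\in S$, substitute $V_k^*=W_k-\xi_k$ in the equations of the children of $k$, and note that $W_k=f_k+U_k+\xi_k$. Now replace $\xi_k$ by an independent copy in this last equation only. The result is a structural equation model on $\G^+$, with $W_k$ at $k$ and $\xi_k$ at $k^+$. In it, $X\indep Y\mid W$.

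The replacement only makes $U_k+\xi_k$ and $\xi_k$ independent. Their mutual information is $\frac12\log(1+r/\tau_k^2)$. By Pinsker's inequality, the two models are within $\sqrt{qr}/(2\tau_0)$ in total variation. Hence, throughout $\M(\G)$,
\begin{equation}\label{eq:gamma}
\Gamma(a,b,W)\le2\sqrt{qr}/\tau_0 .
\end{equation}

Let $P$ be any law with the given errors, and suppose that $d(P_m,P)\to0$ for some $P_m\in\M(\G)$. Dividing characteristic functions by that of the error shows that the laws of $(X,Y,Z^*)$ converge weakly. Since $X$ and $Y$ have continuous distributions, the four densities of $(a,b,W)$ converge pointwise. By Scheff\'e's lemma they converge in $L_1$. So $P$ satisfies \eqref{eq:gamma} for every $r>0$.

For bounded $u=u(X,Y)$, let $g(Z^*)=\E[u\mid Z^*]$. For every bounded continuous $\tilde g$,
\[
\|g(Z^*)-\E[u\mid W]\|_2\le\|g(Z^*)-\tilde g(W)\|_2\longrightarrow\|(g-\tilde g)(Z^*)\|_2\qquad(r\to0).
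\]
Thus $\E[u\mid W]\to\E[u\mid Z^*]$ in $L_2$, and \eqref{eq:gamma} gives $\Gamma(a,b,Z^*)=0$ for all $a,b$. So $P$ satisfies $H_0$. Every alternative is therefore at positive distance from $\M(\G)$, and \eqref{eq:power} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
Every d-connection is witnessed by a nonzero partial covariance in some linear Gaussian model on the graph \cite[Chapter 3]{sgs}. Take such a model on $\G^+$. By rescaling variables, we may give the original vertices admissible innovation variances and make the new sources $H_k$ standard normal.

Multiply all edge coefficients by $\rho$. The partial covariance of $X,Y$ given $Z^*$ is a nonzero rational function of $\rho$. Its modulus is thus at least $c\rho^N$ for some $N$ and all small $\rho>0$. Let $a=\mathbf1\{X>0\}$ and $b=\mathbf1\{Y>0\}$. The derivative of a bivariate normal orthant probability in the correlation is the standardized bivariate density at the corner. It follows that $\Gamma(a,b,Z^*)\ge c\rho^N$.

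Clip every mechanism at $\pm M$. Each unclipped mechanism is centered normal with variance $O(\rho^2)$, so this changes the law by at most $Ce^{-c/\rho^2}$ in total variation. Fix $\rho$ so small that $\Gamma$ remains positive. The clipped model $P$ is our alternative.

For $\omega>0$, replace $H_k$ by $\Phi^{-1}(\Theta_k)$, where $\Theta_k=\omega V_k^*\bmod1$ and $\Phi$ is the standard normal distribution function. Only children of $k$ use $H_k$, so this defines a model $P_\omega\in\M(\G)$. Let $n_k$, $k\in S$, be integers that are not all zero. Let $k_0$ be the last vertex in a topological order with $n_{k_0}\ne0$. Integrating over $U_{k_0}$ first gives
\[
\Bigl|\E\exp\Bigl(\ii\sum_m s_mU_m+2\pi\ii\sum_{k\in S}n_k\Theta_k\Bigr)\Bigr|
\le e^{-\tau_{k_0}^2(s_{k_0}+2\pi n_{k_0}\omega)^2/2}\longrightarrow0\qquad(\omega\to\infty).
\]
So the phases $\Theta_k$ become independent uniform variables, independent of all innovations. The latent vector is a fixed, almost everywhere continuous function of the innovations and phases. Its law therefore converges weakly to its law under $P$. After the Gaussian errors are added, Scheff\'e's lemma gives convergence in total variation. For fixed $n$, the power at $P$ is thus a limit of rejection probabilities under $P_\omega$, each at most $\alpha$.
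\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fork}]
Take $f_k=0$ and $f_i(z)=f_j(z)=(L/\omega)\cos\omega z$, with $\omega^2=4s^{-2}\log n$. For large $n$ this is an admissible null model. Given $Z$, the variable $Z^*$ is normal with variance $s^2$. By its Fourier series, the conditional law of $\omega Z^*\bmod2\pi$ is within $\sum_{m\ge1}e^{-m^2\omega^2s^2/2}=O(n^{-2})$ of uniform in total variation. Define $P_n$ by replacing this phase with an independent uniform one. The laws of the two samples differ by $O(1/n)$, and under $P_n$ the conditional covariance is $L^2/(2\omega^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:antichain}]
Suppose that $k\in S$ is a common ancestor. Directed paths from $k$ meet no other member of $S$. Hence $k^+$ has directed paths to $i$ and $j$ that avoid $S$, and separation fails in $\G^+$.

Conversely, an open path in $\G^+$ must contain some $k^+$, because $S$ d-separates in $\G$. Follow its arrows away from $k^+$ in both directions. Meeting an open collider would make $k$ a proper ancestor of a member of $S$. So we reach both endpoints, and $k$ is a common ancestor.

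If there is no common ancestor in $S$, let $I$ consist of the members of $S$ that are not ancestors of $i$. Then $J=S\setminus I$ contains no ancestor of $j$. Put $A_k=f_k(V^*_{\mathrm{pa}(k)})$. The vector $A$ does not involve $U_S$, the variable $X$ does not involve $U_I$, and $Y$ does not involve $U_J$. This is Assumption~\ref{ass:innov}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In this subsection, constants depend only on $(\theta,q,M,\tau_0,v_0)$ unless a subscript indicates otherwise.

\begin{lemma}[Closeness of Transforms]\label{lem:transform}
Let $\theta\in(0,1)$, $d(P,P')\le\eta\le1$ and $u=a(X)b(Y)$.
\begin{enumerate}[label=(\alph*)]
\item If $P,P'\in\Pb$, then $|\E_P[ue^{t\cdot Z}]-\E_{P'}[ue^{t\cdot Z}]|\le C\eta^{1-\theta}e^{C|t|^2}$ for all $t\in\mathbb C^q$.
\item If $P,P'\in\Pe$, then $|\E_P[ue^{\ii s\cdot Z}]-\E_{P'}[ue^{\ii s\cdot Z}]|\le C\eta^{1-\theta}(1+|s|)^q$ for all $s\in\R^q$.
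\end{enumerate}
\end{lemma}

\begin{proof}
In each coordinate,
\[
e^{tz}=1+\int_\R te^{tx}\bigl(\mathbf1\{0\le x<z\}-\mathbf1\{z\le x<0\}\bigr)\,dx .
\]
Multiply these identities. The difference of expectations becomes a sum over $K\subseteq[q]$ of integrals over $x\in\R^K$. Each integrand is $\pm\prod_{k\in K}t_ke^{t_kx_k}$ times $(P-P')(R_x)$, where $R_x$ is a product of intervals on which $|Z|\ge|x|$. In case (a),
\[
|(P-P')(R_x)|\le\min\{\eta,Ce^{-c|x|^2}\}\le C\eta^{1-\theta}e^{-c\theta|x|^2}.
\]
In case (b) the same holds with $|x|$ in place of $|x|^2$. Integration gives both claims.
\end{proof}

For entire functions $F,G$ and $\zeta\in(0,\infty)^q$, define, whenever the series converges,
\[
F\star_\zeta G=\sum_{\kappa\in\mathbb N_0^q}\frac{\zeta^\kappa}{\kappa!}\,\partial^\kappa F\,\partial^\kappa G .
\]
We use two standard facts. The first is Parseval's identity for Hermite expansions, the basis of the Wick calculus \cite{janson}. For a function $L$ put $\widetilde L(t)=\int L(z)\phi_\tau(z-\tau^2t)\,dz$. If $L_1,L_2$ are square integrable under all these Gaussian laws, then for real $t$,
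\begin{equation}\label{eq:wick}
\widetilde{L_1L_2}(t)=(\widetilde L_1\star_{1/\tau^2}\widetilde L_2)(t).
\end{equation}
Indeed, $\partial^\kappa\widetilde L(t)/(\tau^\kappa\sqrt{\kappa!})$ is the $\kappa$th orthonormal Hermite coefficient of $x\mapsto L(\tau^2t+\tau x)$.

Second, if $F$ is entire and $|F(t)|\le K\exp(\sum_kc_k|t_k|^2)$, then
\begin{equation}\label{eq:cauchy}
|\partial^\kappa F(t)|\le Ke^{2\sum_kc_k}\sqrt{\kappa!}\,\prod_k(4ec_k)^{\kappa_k/2},\qquad t\in[-1,1]^q .
\end{equation}
This is Cauchy's estimate with squared radii $\kappa_k/(4c_k)$, combined with $m!\le m^m$.

Fix $P\in\Pb$, with total variances $v_k$. For every $Q\in\Pb$ define, \emph{always using the variances $v_k$ of $P$},
\[
G_u^Q(t)=\E_Q\bigl[u\,e^{t\cdot Z-\frac12\sum_kv_kt_k^2}\bigr],\qquad
D^Q_\zeta=G^Q_{a_0}\star_\zeta G^Q_{a_1b}-G^Q_{a_1}\star_\zeta G^Q_{a_0b}.
\]
Here $a_0,a_1$ are interval indicators of $X$, and we require $a_0=1$ unless $J=\emptyset$. Put $\mathcal Z=[1/v_0,\,2/\tau_0^2]^q$.

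\begin{lemma}[Almost Lipschitz Stability]\label{lem:stable}
For every $\theta\in(0,1)$ there are $\eta_0,C>0$ with the following property. Let $P'\in\Pb$ be a null law with error variances $\sigma'^2$, and let $d(P,P')\le\eta\le\eta_0$. Then $\zeta_k=1/(v_k-\sigma_k'^2)$ defines a point of $\mathcal Z$, and
\[
\sup_{t\in[-1,1]^q}|D^P_\zeta(t)|\le C\eta^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $\delta\in(0,\tau_0^2/4]$ be a constant to be chosen in Step 4.

\emph{Step 1: The total variances are close.}
For real $s$ we have $|\log\E_Pe^{sZ_k}-v_ks^2/2|\le M|s|$, and similarly for $P'$. For fixed $s>0$, Lemma~\ref{lem:transform}(a) therefore gives $|v_k-v_k'|\le4M/s+o(1)$, uniformly as $\eta\to0$. Choose $s$ large and then $\eta_0$ small, so that $|v_k-v_k'|\le\delta$ for all $k$. Then
\[
\bar\tau_k^2:=v_k-\sigma_k'^2\in\bigl[\tfrac34\tau_k'^2,\ v_0\bigr],
\]
and so $\zeta=1/\bar\tau^2\in\mathcal Z$.

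\emph{Step 2: $D_\zeta^{P'}=0$.}
Let $p'$ be the density of $Z^*$ under $P'$, and put $L_u(z)=\E_{P'}[u\mid Z^*=z]\,p'(z)/\phi_{\bar\tau}(z)$. Integrating out the error gives
\[
G_u^{P'}(t)=\int L_u(z)\,\phi_{\bar\tau}(z-\bar\tau^2t)\,dz .
\]
Since $p'(z)\le e^{C|z|}\phi_{\tau'}(z)$ and $2\bar\tau_k^2>\tau_k'^2$, each $L_u$ has the integrability required for \eqref{eq:wick}. Conditional independence gives $L_{a_0}L_{a_1b}=L_{a_1}L_{a_0b}$. Hence $D_\zeta^{P'}(t)=0$ for real $t$.

\emph{Step 3: The terms of the series decay quickly.}
Let $Q\in\{P,P'\}$. For all $|u|\le1$,
\begin{equation}\label{eq:rough}
|G_u^Q(t)|\le\exp\bigl(M\|t\|_1+v_0|t|^2\bigr).
\end{equation}
If $u$ depends only on $X$, we may integrate out $U_I$ and $\epsilon_I$ exactly. For $k\in I$ this cancels the factor $e^{-v_kt_k^2/2}$ up to a factor of modulus at most $e^{\delta|t_k|^2}$. Thus
\[
|G_u^Q(t)|\le\exp\bigl(M\|t\|_1+\delta|t_I|^2+v_0|t_J|^2\bigr).
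\]
If $u$ depends only on $Y$, the roles of $I$ and $J$ are exchanged. If $u=1$, every coordinate has the coefficient $\delta$. Consequently, in both products defining $D_\zeta^Q$, every coordinate has the coefficient $\delta$ in at least one factor.

Absorb the linear terms using $M|t_k|\le\delta|t_k|^2+M^2/(4\delta)$, and apply \eqref{eq:cauchy} to both factors. The $\kappa$th term $D^Q_{\zeta,\kappa}$ of the series then satisfies
\begin{equation}\label{eq:decay}
|D^Q_{\zeta,\kappa}(t)|\le C_\delta\,(C_1\sqrt\delta)^{|\kappa|},\qquad t\in[-1,1]^q,
\end{equation}
where $C_1=16e\sqrt{v_0}/\tau_0^2$.

\emph{Step 4: Interpolation.}
By Lemma~\ref{lem:transform}(a), $|G_u^P(t)-G_u^{P'}(t)|\le C\eta^{1-\theta}e^{C|t|^2}$. Replace one factor at a time, and use \eqref{eq:cauchy} and \eqref{eq:rough}. This gives
\[
|D^P_{\zeta,\kappa}(t)-D^{P'}_{\zeta,\kappa}(t)|\le C\eta^{1-\theta}C_2^{|\kappa|},
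\]
where $C_2$ does not depend on $\delta$. Take the geometric mean of this bound and the bound implied by \eqref{eq:decay}, with weights $1-\theta$ and $\theta$:
\[
|D^P_{\zeta,\kappa}(t)-D^{P'}_{\zeta,\kappa}(t)|
\le C_\delta\,\eta^{(1-\theta)^2}\bigl[C_2^{1-\theta}(C_1\sqrt\delta)^\theta\bigr]^{|\kappa|}.
\]
Choose $\delta$ so that the bracket is at most $1/2$. Summing over $\kappa$ and using Step 2 gives $|D^P_\zeta(t)|\le C\eta^{1-2\theta}$. Finally, replace $\theta$ by $\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $P'\in\N_\sigma$, Lemma~\ref{lem:stable} has $\zeta=1/\tau^2$, where $\tau$ belongs to $P$. Take $a_0=1$ and $a_1=a$, and apply \eqref{eq:wick} to $P$ as in Step 2. This gives
\[
D^P_{1/\tau^2}(t)=\int c_{ab}(z)\Bigl(\frac{p^*(z)}{\phi_\tau(z)}\Bigr)^2\phi_\tau(z-\tau^2t)\,dz ,
\]
which is the expectation defining $\Db(P)$. Hence $\Db(P)\le C\,d(P,P')^{1-\theta}$ when $d(P,P')\le\eta_0$. For larger distances the inequality follows from the boundedness of $\Db$. Take the infimum over $P'$. The power statement follows from \eqref{eq:power}, since $(1/2-\theta)/(1-\theta)<1/2$.
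\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

With unknown variances, Lemma~\ref{lem:stable} shows only that $D^P_\zeta$ is small for \emph{some} $\zeta\in\mathcal Z$. We must prove that no choice of $\zeta$ cancels the direct effect, even to first order.

Put $a_l=\mathbf1\{X\in E_l\}$, $\pi_l=\E a_l$ and $b=\mathbf1\{Y\in B\}$. Let $A_0,A_1$ be independent vectors, where $A_l$ has the law of $A$ given $X\in E_l$. For a bounded function $r$ write $\bar r(w)=\E r(w+U)$. This function extends to an entire function, and it and its derivatives are bounded wherever $\operatorname{Im}w$ is bounded.

Since $U\indep(X,A)$, exponential tilting gives
\[
G^P_{a_l}(t)=\pi_l\,\E e^{t\cdot A_l},\qquad
G^P_{a_lb}(t)=\pi_l\,\E\bigl[e^{t\cdot A_l}\,\bar r_l(A_l+\tau^2t)\bigr].
\]
By Taylor's formula, $(G^P_{a_l}\star_\zeta G)(t)=\pi_l\E[e^{t\cdot A_l}G(t+\zeta A_l)]$ for entire $G$. Set $\Lambda=\exp\{t\cdot(A_0+A_1)+(\zeta A_0)\cdot A_1\}$. Then
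\begin{equation}\label{eq:ratio}
\frac{D^P_\zeta(t)}{\pi_0\pi_1\,\E\Lambda}
=\frac{\E\bigl[\Lambda\{\bar r_1(\tau^2t+A_1+\tau^2\zeta A_0)-\bar r_0(\tau^2t+A_0+\tau^2\zeta A_1)\}\bigr]}{\E\Lambda}.
\end{equation}
Let $\Psi(\zeta,\beta;t)$ denote the right side when $r_l$ is replaced by $g+\beta h_l$.

\begin{lemma}[No Cancellation]\label{lem:rigid}
Let $g,h_0,h_1$ be bounded Borel functions with $h_1-h_0\ge c_0>0$. There is $c>0$ such that
\[
\sup_{t\in[-1,1]^q}|\Psi(\zeta,\beta;t)|\ge c\beta\qquad\text{for all }(\zeta,\beta)\in\mathcal Z\times[0,1].
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to prove the bound near an arbitrary point $(\zeta^\circ,\beta^\circ)$. Let $\Omega$ be a bounded complex neighborhood of this point on which $|\operatorname{Im}((\zeta A_0)\cdot A_1)|\le1$. For real $t$ we then have $\operatorname{Re}\E\Lambda\ge\cos(1)\,\E|\Lambda|>0$. So $\Psi$ is holomorphic on a neighborhood of $\Omega\times\R^q$.

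\emph{Step 1: Averages over distant values of $t$ isolate $\beta$.}
Choose $y_0\in\R^q$ such that $w\mapsto y_0\cdot w$ has a unique maximizer $w_l$ on the compact support of $A_l$, for $l=0,1$. Almost every vector has this property, because support functions are differentiable almost everywhere.

Fix $\ell\ge1$ and put $t=sy_0+y$ with $y\in[-\ell,\ell]^q$. The weight $\Lambda/\E\Lambda$ has mean one. Its modulus is at most $C_\ell$ times the normalized weight $e^{sy_0\cdot(A_0+A_1)}/\E e^{sy_0\cdot(A_0+A_1)}$, which concentrates at $(w_0,w_1)$ as $s\to\infty$. With $r_l=g+\beta h_l$, it follows that
\[
\Psi(\zeta,\beta;t)=\bar r_1(\tau^2t+w_1+\tau^2\zeta w_0)-\bar r_0(\tau^2t+w_0+\tau^2\zeta w_1)+o(1)
\]
as $s\to\infty$, uniformly in $y$ and on $\Omega$.

Now average over $y$. Since $\bar r_l$ is bounded on strips, the average of any of its first partial derivatives over such a cube is $O(1/\ell)$. A bounded complex shift of the argument therefore changes the average of $\bar r_l$ by $O(1/\ell)$. Removing both shifts cancels $\bar g$, and the average of $\Psi$ equals
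\[
\frac{\beta}{(2\ell)^q}\int_{[-\ell,\ell]^q}(\bar h_1-\bar h_0)\bigl(\tau^2(sy_0+y)\bigr)\,dy+O(1/\ell)+o(1).
\]
The coefficient of $\beta$ is bounded, is at least $c_0$, and does not depend on $(\zeta,\beta)$. Let $\ell\to\infty$ with $s$ growing fast enough, and pass to a subsequence. We obtain compactly supported probability measures $\mu_m$ on $\R^q$ and a constant $c_*\ge c_0$ such that
\begin{equation}\label{eq:average}
\int\Psi(\zeta,\beta;t)\,\mu_m(dt)\longrightarrow c_*\beta\qquad\text{uniformly on }\Omega .
\end{equation}

\emph{Step 2: Transfer to finitely many points of the unit cube.}
Let $\mathcal O$ be the ring of germs of holomorphic functions of $(\zeta,\beta)$ at $(\zeta^\circ,\beta^\circ)$, and let $\mathfrak m$ be its maximal ideal. This local ring is Noetherian \cite{gunning}. By Krull's intersection theorem \cite[Chapter 10]{atiyah}, every ideal $\mathcal I\subseteq\mathcal O$ satisfies $\bigcap_N(\mathcal I+\mathfrak m^N)=\mathcal I$.

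Let $\mathcal I$ be generated by the germs $\Psi(\cdot,\cdot\,;t)$ with $t\in[-1,1]^q$. Fix $N$. The class of $\Psi(\cdot,\cdot\,;t)$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^N)$ is a linear function of finitely many Taylor coefficients. It is therefore real analytic in $t\in\R^q$. It vanishes on the cube, so it vanishes on all of $\R^q$.

Integrate against $\mu_m$. Uniform convergence in \eqref{eq:average} implies convergence of Taylor coefficients, so the coordinate function $\beta$ belongs to $\mathcal I+\mathfrak m^N$. As $N$ is arbitrary, $\beta\in\mathcal I$. Thus there are finitely many $t_\nu\in[-1,1]^q$ and holomorphic functions $F_\nu$ with
\[
\beta=\sum_\nu F_\nu(\zeta,\beta)\,\Psi(\zeta,\beta;t_\nu)
\]
near $(\zeta^\circ,\beta^\circ)$. The $F_\nu$ are locally bounded, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
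On $\mathcal Z\times[-1,1]^q$, the mean $\E\Lambda$ is bounded below by a positive constant.

For (i), apply Lemma~\ref{lem:rigid} with $g=r_0$, $h_0=0$, $h_1=r_1-r_0$ and $\beta=1$. This gives $\sup_t|D^P_\zeta(t)|\ge c$ for all $\zeta\in\mathcal Z$. Lemma~\ref{lem:stable} then forces $d(P,\N_{\mathrm{all}})>0$.

For (ii), note that for real arguments \eqref{eq:ratio} is a weighted average. So the remainder in $r_l^\beta$ contributes $o(\beta)$, uniformly. Hence $\sup_t|D^{P_\beta}_\zeta(t)|\ge c\beta$ for all $\zeta\in\mathcal Z$ and small $\beta$. By Lemma~\ref{lem:stable}, for every $\theta'\in(0,1)$,
\[
d(P_\beta,\N_{\mathrm{all}})\ge\min\bigl\{\eta_0,\ c\beta^{1/(1-\theta')}\bigr\}.
\]
Take $\theta'=\theta/(1+\theta)$. The power claims follow from \eqref{eq:power}, since $(1/2-\theta)(1+\theta)<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

\begin{proof}[Proof of (i)]
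Put $\chi_u(s)=\E[ue^{\ii s\cdot Z^*}]$. The density $p^*$ is bounded, so Plancherel's theorem gives
\[
\E[c_{ab}(Z^*)p^*(Z^*)e^{\ii t\cdot Z^*}]=(2\pi)^{-q}\int K_P(s)\,ds,\qquad
K_P(s)=\chi_1(s)\chi_{ab}(t-s)-\chi_a(s)\chi_b(t-s).
\]
Every law in the class has $\tau_k^2\ge\tau_{*k}^2:=\max\{\tau_0^2,\lambda\sigma_k^2/(1-\lambda)\}$. By Assumption~\ref{ass:innov}, $\chi_1$ has Gaussian decay in all coordinates, $\chi_a$ in the coordinates $I$, and $\chi_b$ in the coordinates $J$. Thus, for $t\in[-1,1]^q$,
\[
|K_P(s)|\le C\exp\Bigl(-\tfrac12\sum_k\tau_{*k}^2s_k^2+C|s|\Bigr).
\]
Let $P'\in\N$ and $\eta=d(P,P')$. The same bound holds for $K_{P'}$, whose integral is zero. Also, by Lemma~\ref{lem:transform}(b) and $|\chi_u|\le1$,
\[
|K_P(s)-K_{P'}(s)|\le C\eta^{1-\theta}\exp\Bigl(\tfrac12\sum_k\sigma_k^2s_k^2+C|s|\Bigr).
\]
Take the geometric mean of the two bounds, with weight $\lambda-\theta$ on the second. Since $(\lambda-\theta)\sigma_k^2-(1-\lambda+\theta)\tau_{*k}^2\le-\theta\tau_0^2$, the result is integrable. Hence $\De(P)\le C\eta^{(1-\theta)(\lambda-\theta)}\le C\eta^{\lambda-2\theta}$. Replace $\theta$ by $\theta/2$ and apply \eqref{eq:power}.
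\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\nu>0$, and take $M$ large enough to admit $A\sim N(0,\nu)$. Then $Z^*$ has the $N(0,\nu+\tau^2)$ density $p^*$. For a frequency $\omega>0$ put
\[
\tau_\nu^2=\frac{\tau^2(\nu+\tau^2)}{\nu},\qquad
\sigma_\nu^2=\frac{\sigma^2(\nu+\tau^2)}{\nu+\tau^2+\sigma^2},\qquad
\gamma=e^{-\omega^2\tau_\nu^2/2}.
\]
Let $X,Y$ take values in $\{-1,1\}$.

Under the null law $P'$, let $\E[X\mid A]=\cos\{\omega A(\nu+\tau^2)/\nu\}$ and $\E[Y\mid X,Z^*]=\frac12\cos\omega Z^*$. The normal law of $A$ given $Z^*$ yields $\E[X\mid Z^*]=\gamma\cos\omega Z^*$. Under the alternative $P$, let $X$ be uniform and independent of $(A,U)$, and let
\[
\E[Y\mid X,Z^*]=\tfrac12\cos\omega Z^*+\tfrac\gamma4X .
\]
The densities of $(X,Y,Z^*)$ under $P'$ and $P$ differ by
\[
\tfrac14p^*(z)\,\gamma x\bigl(\cos\omega z+\tfrac y4\cos2\omega z\bigr),
\]
and the density under $P$ is at least $p^*(z)/16$. Given $Z$, the variable $Z^*$ is normal with variance $\sigma_\nu^2$. Passing to the observed law therefore damps each cosine by a factor of at most $e^{-\omega^2\sigma_\nu^2/2}$. The $\chi^2$ divergence between the observed laws is at most $7\exp\{-\omega^2(\tau_\nu^2+\sigma_\nu^2)\}$.

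Choose $\omega$ so that this exponential equals $1/(n\log n)$. The total variation distance between the two samples then tends to zero. With $a=\mathbf1\{X=1\}$ and $b=\mathbf1\{Y=1\}$, we have $c_{ab}\equiv\gamma/16$ under $P$. Hence
\[
\De(P)\ge c_\nu\gamma=c_\nu(n\log n)^{-\lambda_\nu/2},\qquad
\lambda_\nu=\frac{\tau_\nu^2}{\tau_\nu^2+\sigma_\nu^2}.
\]
Since $\lambda_\nu\to\lambda$ as $\nu\to\infty$, it suffices to fix $\nu$ with $\lambda_\nu<\lambda+2\theta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:panel}}\label{app:panel}

\begin{proof}
Each query satisfies Assumption~\ref{ass:innov} with $J=\emptyset$, and $H_0$ holds when $\psi_{ji}=0$. A union bound controls the false edges.

Consider a true edge and write $\psi=\psi_{ji}$. Then $Y=f(Z^*)+\psi(V_i^*)+\xi$, where $f$ is bounded and $\xi\sim N(0,s^2)$ is independent. Given $(X,A,Z^*)$, the variable $V_i^*$ is normal with fixed variance and mean $A_i+(\tau_i^2/v_i)(X-A_i)$. Since $A_i$ is bounded,
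\[
\E\bigl[\,|\psi(V_i^*)-\psi(\pm\infty)|\ \big|\ \pm X>R,\ Z^*=z\bigr]\longrightarrow0
\]
as $R\to\infty$, uniformly in $z$. Take $B=(0,\infty)$. Let $E_0,E_1$ be these two tails for a large fixed $R$, with $E_1$ corresponding to the larger limit of $\psi$. Then
\[
r_l(z)=\E\Bigl[\Phi\Bigl(\frac{f(z)+\psi(V_i^*)}{s}\Bigr)\Bigm|X\in E_l,\ Z^*=z\Bigr]
\]
satisfies $\inf(r_1-r_0)>0$, and Theorem~\ref{thm:unknown}(i) applies.

Now multiply some edges by $\beta_n$. For an unscaled edge, the law converges in $d$ to a fixed alternative of the kind just treated, so its distance from the null stays bounded below. For a scaled edge, the regression is $f_0(z)+\beta f_1(z)+\beta\psi(V_i^*)$. Expanding $\Phi$ gives the hypothesis of Theorem~\ref{thm:unknown}(ii), with $g=\Phi(f_0/s)$ and
\[
h_l(z)=s^{-1}\Phi'\bigl(f_0(z)/s\bigr)\bigl\{f_1(z)+\E[\psi(V_i^*)\mid X\in E_l,\ Z^*=z]\bigr\}.
\]
Here $\inf(h_1-h_0)>0$ because $f_0$ is bounded. Finally, $r_n(1/(np^2))=O(\sqrt{\log n/n})$, so the choice $\alpha=1/n$ does not affect the power argument.
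\end{proof}

\end{document}
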